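# Directional regularity: optimal rate exponents and the limits of a change of basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider random fields on a cube of $\mathbb R^d$, with values in $\mathbb R^k$ and a stretched-exponential moment. Their directional regularity is recorded for every linear combination of the components, every fixed direction and every order of moment. We characterise the regularity functions that can occur: they are exactly those of sums of independent one-dimensional ridge processes. For each of them, we determine the worst-case rate exponent for reconstructing the field in interior $L^q$ loss, $1\le q<\infty$, under uniform random design and Gaussian noise. One estimator, which is not computationally efficient, attains this exponent from a single realisation without knowing the regularity. Finally, a change of basis attains the exponent for all regularity functions if and only if $k=1$ or $d=1$. When the regularity does not depend on the moment, the condition becomes $k=1$ or $d\le2$.

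**Résumé.** Nous caractérisons les régularités directionnelles des champs aléatoires vectoriels admettant un moment exponentiel étiré. Pour un plan aléatoire uniforme et un bruit gaussien, nous déterminons l'exposant optimal de reconstruction à l'intérieur du domaine, ainsi que les dimensions dans lesquelles un changement de base suffit toujours à l'atteindre.

## 1 Introduction

### 1.1 Motivation

Surfaces, volumes and multichannel images are common objects in functional data analysis, and their regularity governs how well they can be reconstructed. A function with regularities $\beta_1,\dots,\beta_d$ along the coordinate axes can be recovered from $M$ noisy values with squared error of order
$$M^{-2/(2+Q)},\qquad Q=\sum_{j=1}^d 1/\beta_j .$$

Kassi and Wang (2024) point out that the coordinate axes are usually the wrong directions. The quadratic-mean regularity of a scalar surface is the same along all lines except at most one (see also Davies and Hall (1999)). They propose to learn that line from replications and to rotate the basis. Their model example is
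$$X(t)=B_1(\langle\xi_1,t\rangle)+B_2(\langle\xi_2,t\rangle),\tag{1}$$
where $B_1,B_2$ are independent fractional Brownian motions (fBms).

Two small changes to (1) take us outside this picture. If $B_2$ is replaced by a jump process, as for a textured surface crossed by faults, the smoothest direction depends on the moment used to measure it. If the terms are given vector coefficients, different combinations of channels are smooth in different directions.

This raises three questions. Which directional regularities are possible? What rate does each of them guarantee? When does a change of basis deliver that rate? Theorems 1, 2 and 3 answer them, with no assumption of Gaussianity or stationarity.

As in the main setting of Kassi and Wang, directions and exponents do not vary over the domain. We use a uniform random design and Gaussian noise, and we measure the error away from the boundary. Rates are determined up to factors $M^{o(1)}$.

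### 1.2 Earlier work

The closest rate results are those of Kerkyacharian et al. (2001) and Lepski (2015). They concern scalar functions with one $L^p$ constraint, $p\ge1$, along each known axis, and they are more precise than ours about logarithms. Unknown axes are studied under Hölder conditions by Goldenshluger and Lepski (2009), Lepski and Rebelles (2020) and Serdyukova (2026). Classes with several integrability exponents appear in approximation theory (Vasil'eva (2026), Kolomoitsev (2026)), and directional scaling functions appear in Ben Slimane et al. (2019). We know of no earlier classification or rate theorem for arbitrary systems of directions, channels and moments.

Several of our tools are borrowed. The passage between moments and tails is that of the multifractal formalism (Frisch and Parisi (1985)), and our random series resemble those of Aubry and Jaffard (2002). Our filters are built from Boolean sums of smoothers (Gordon (1969)). Minimising a complexity under multiscale constraints goes back to Nemirovski (1985); see also Grasmair et al. (2018).

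## 2 Methodology

### 2.1 Data setting

Let $\mathcal T=(0,1)^d$. A *field* is a jointly measurable process $X:\mathcal T\to\mathbb R^k$ such that
$$\mathbb E\int_{\mathcal T}\exp(|X(t)|^\eta)\,dt<\infty\quad\text{for some }\eta>0.\tag{2}$$
We observe
$$Y_m=X(t_m)+\sigma\varepsilon_m,\qquad 1\le m\le M.$$
Here $\sigma>0$ is fixed, the $t_m$ are uniform on $\mathcal T$, and the $\varepsilon_m$ are standard Gaussian in $\mathbb R^k$. These variables are independent of each other and of $X$. For a fixed compact cube $\mathcal K\subset\mathcal T$ and $q\in[1,\infty)$, the risk is
$$\mathcal R_q(\widehat X,X)=\mathbb E\int_{\mathcal K}|\widehat X(t)-X(t)|^q\,dt .$$
We use the conventions $1/0=\infty$, $1/\infty=0$ and $\inf\emptyset=\infty$. The Lebesgue measure of a set $S$ is $|S|$.

### 2.2 Problem formulation

Write $T_hf=f(\cdot+h)$ and $\nabla_h=\mathrm{Id}-T_h$.

**Definition 1.** *Let $p\in(0,\infty)$, let $w\in\mathbb R^k$ be a channel and let $u\in\mathbb R^d$ be a direction. The directional regularity $H_X(p,w,u)\in[0,\infty]$ is the supremum of the $\beta\ge0$ for which, for some integer $r\ge1$ and every compact $S\subset\mathcal T$,*
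$$\mathbb E\int_S\big|\nabla_{\delta u}^r\langle w,X\rangle(t)\big|^p\,dt=O(|\delta|^{p\beta})\quad\text{as }\delta\to0 .$$

The bound persists when $r$ is increased. The constant-exponent setting of Kassi and Wang corresponds to $k=1$, $d=2$, $p=2$ and $H_X<1$, where Marchaud's inequality allows $r=1$. For Gaussian fields with stationary increments, $H_X$ does not depend on $p$.

A *ridge* is a pair $(a,\xi)\in\mathbb R^k\times\mathbb R^d$. It stands for the functions $t\mapsto a\,g(\langle\xi,t\rangle)$. We say that $(w,u)$ *sees* the ridge if
$$\langle a,w\rangle\langle\xi,u\rangle\ne0,$$
that is, if $w\otimes u$ is not orthogonal to $a\otimes\xi$. The next lemma shows that an implication between directional regularities holds for all functions as soon as it holds for ridges.

**Lemma 1.** *Suppose that every ridge seen by $(w,u)$ is seen by one of $(w_1,u_1),\dots,(w_n,u_n)$. For every $r$ there are an integer $R$ and finitely many $c_\nu,s_\nu\in\mathbb R$, $v_\nu\in\mathbb R^d$, $i_\nu\le n$ such that, for all $f:\mathbb R^d\to\mathbb R^k$ and all $\delta$,*
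$$\nabla^R_{\delta u}\langle w,f\rangle=\sum_\nu c_\nu\,T_{\delta v_\nu}\nabla^r_{\delta s_\nu u_{i_\nu}}\langle w_{i_\nu},f\rangle .$$

For instance, $k+d-1$ pairs in general position see every nonzero ridge, so they control every channel in every direction. For first derivatives this is a known Korn-type phenomenon (de Figueiredo (1963), Van Schaftingen (2013)).

**Definition 2.** *For a regularity function $H$ and $y\ge0$, put*
$$\ell(y;w,u)=\inf_{p>0}\frac{1+y/p}{H(p,w,u)},\qquad Q(y)=\sup_{a\ne0}\ \inf\ \sum_{j=1}^d\ell(y;w_j,u_j).$$
*The last infimum is over all bases $(u_j)$ of $\mathbb R^d$ and all channels with $\langle a,w_j\rangle\ne0$. The rate exponent of $H$ is*
$$\rho_q(H)=\inf_{y\ge0}\frac{q+y}{2+Q(y)} .\tag{3}$$

To interpret (3), consider bumps of height $\epsilon$ that point along $a$ and occupy a fraction $\epsilon^y$ of the domain. The smallest volume that $H$ permits for such a bump, over all $a$, is $\epsilon^{Q(y)}$. The bumps are undetectable when $M\epsilon^{2+Q(y)}\le1$, and missing them costs $\epsilon^{q+y}$.

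### 2.3 Estimation procedure

Fix a compact cube $\mathcal K'\subset\mathcal T$ whose interior contains $\mathcal K$, and extend functions by zero outside $\mathcal T$. Put
$$L=\lceil(\log M)^{1/5}\rceil,\qquad A=M^{1/L}.$$
Then $A=M^{o(1)}$, while $A$ eventually exceeds every fixed power of $\log M$ and of $2^{L^3}$.

Given $b_1,\dots,b_d\in\mathbb R^d$ and independent uniform variables $s_i\in[0,1]$, consider the random operator
$$\mathrm{Id}-\prod_{i=1}^d\big(\mathrm{Id}-\nabla^r_{s_ib_i}\big).\tag{4}$$
Its expectation is the residual of an anisotropic kernel smoother. A *filter of level $j$* is a product of between $1$ and $L$ independent operators (4), each satisfying
$$1\le r\le L,\qquad |b_i|\le L^{-4},\qquad|\det(b_1,\dots,b_d)|\ge A^{2j}/M .$$
Different factors may use different bases. For $g:\mathcal T\to\mathbb R^k$, define
$$\mu_j(g)=\inf_{D\text{ of level }j}\mathbb E_D\big|\{t\in\mathcal K':|Dg(t)|>A^{-j}\}\big|,$$
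$$\mathcal C(g)=\min_{0\le J\le L}\Big\{A^{-Jq}+\sum_{j=1}^JA^{-jq}\mu_j(g)\Big\}\in[M^{-q},1].$$

Call $g$ *admissible* if $|g|\le A$ and
$$\Big|\frac1M\sum_{m=1}^MY_m\mathbf 1_P(t_m)-\int_Pg\Big|\le A^2\sqrt{|P|/M}\tag{5}$$
for every closed parallelepiped $P\subset\mathcal T$ with rational vertices and $|P|\ge1/M$.

The estimator is an admissible function of nearly minimal complexity $\mathcal C$. To make it measurable, fix a sequence $(g_n)$ such that the points $(g_n,\mathcal C(g_n))$ form a dense subset of $\{(g,\mathcal C(g)):|g|\le A\}$. This set is separable, being contained in $L^q(\mathcal T)\times\mathbb R$.

Let $\widehat X$ be the first admissible $g_n$ whose complexity is at most twice the infimum over the admissible terms. If there is no admissible term, let $\widehat X=0$. The construction uses neither $\sigma$ nor any information on the law of $X$.

Its analysis rests on a deterministic inequality.

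**Proposition 1.** *For $M$ large enough, depending only on $d,\mathcal K,\mathcal K'$, any two admissible functions satisfy*
$$\int_{\mathcal K}|f-g|^q\le A^{5q}\{\mathcal C(f)+\mathcal C(g)\}.$$

## 3 Theoretical Properties

**Theorem 1 (classification).** *A function $H$ is the directional regularity of a field if and only if there are countably many ridges $(a_n,\xi_n)$ and numbers $\alpha_n,\gamma_n\ge0$ such that*
$$H(p,w,u)=\inf\{\alpha_n+\gamma_n/p:\ (w,u)\text{ sees }(a_n,\xi_n)\}.\tag{6}$$
*In that case $H$ is the regularity of a bounded field $\sum_na_nZ_n(\langle\xi_n,t\rangle)$, where the $Z_n$ are independent stationary processes on the line.*

**Corollary 1.** *For every field and every fixed $p$, there are at most $kd$ ridges $(a_n,\xi_n)$ and numbers $h_n\ge0$ such that*
$$H_X(p,w,u)=\min\{h_n:(w,u)\text{ sees }(a_n,\xi_n)\}.$$

When all $h_n$ lie in $(0,1)$, this is the regularity of $\sum_na_nB_n(\langle\xi_n,t\rangle)$ for independent fBms of indices $h_n$. In this sense example (1) is universal. The bound $kd$ is attained by giving distinct indices to the ridges $(e_i,e_j)$. For $k=1$ and $d=2$ we recover the dichotomy of Kassi and Wang.

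**Theorem 2 (optimal exponent).** *Consider the model of Section 2.1.*

*(i) For every field $X$, the estimator of Section 2.3 satisfies*
$$\mathcal R_q(\widehat X,X)\le M^{-\rho_q(H_X)+o(1)}.$$
*More generally, if $X$ is a finite sum of fields $X_l$, the bound holds with exponent $\min_l\rho_q(H_{X_l})$. The $o(1)$ terms depend on the fields.*

*(ii) For every $H$ of the form (6), there is a continuous stationary field $X$ with $|X|\le1$ and $H_X=H$ such that, for every $q\in[1,\infty)$,*
$$\inf_{\widetilde X}\mathcal R_q(\widetilde X,X)\ge M^{-\rho_q(H)-o(1)}.$$
*Here $\widetilde X$ may use the law of $X$ and any number of independent replications.*

Thus (3) is exactly what directional regularity guarantees, and replication does not improve this worst-case exponent. Part (ii) concerns random fields, whose moment bounds allow rare events. Deterministic classes can have a further, faster sparse regime (Lepski (2015)).

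The superposition statement applies to (1) itself. If the Hurst indices are $h_1\le h_2$, it gives the exponent $2/(2+1/h_1)$ in squared loss. This improves on the anisotropic exponent $2/(2+1/h_1+1/h_2)$.

We now turn to changes of basis, in a generous sense. One may choose any basis $w_1,\dots,w_k$ of channels and, for each channel, any basis $u_{i1},\dots,u_{id}$ of directions. One then keeps the regularities of all moments along these axes. Define
$$\rho_q^{\rm cb}(H)=\sup_{(w_i),(u_{ij})}\ \min_{i\le k}\ \inf_{y\ge0}\frac{q+y}{2+\sum_j\ell(y;w_i,u_{ij})}.\tag{7}$$
The quantity under the supremum is exactly the exponent that the retained regularities guarantee (Remark 1). Every $a\neq0$ is non-orthogonal to some $w_i$, so $\rho_q^{\rm cb}\le\rho_q$.

**Theorem 3 (change of basis).** *Fix $q\in[1,\infty)$.*

*(i) The equality $\rho_q^{\rm cb}(H)=\rho_q(H)$ holds for all regularity functions if and only if $k=1$ or $d=1$.*

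*(ii) It holds for all regularity functions that do not depend on $p$ if and only if $k=1$ or $d\le2$.*

## 4 Examples

Below, $B,B_n$ are fBms of index $h$, and $Z,Z_n$ are Poisson processes with symmetric jumps $\pm1$, all independent. Their differences of any order have $p$th moments of order $|\delta|^{ph}$ and $|\delta|$ respectively. The $p$th moment of a finite sum of independent symmetric variables is comparable to the sum of their $p$th moments. Hence the fields below satisfy (6), with terms $h$ and $\gamma/p$ for $\gamma=1$.

For general $\gamma>0$, Definition 2 gives:

| $H(p,w,u)$ | $h$ | $\gamma/p$ | $\min(h,\gamma/p)$ |
|---|---|---|---|
| $\ell(y;w,u)$ | $1/h$ | $y/\gamma$ | $1/h+y/\gamma$ |

**Example 1 (no rotation suffices).** Let $k=1$, $d=2$ and
$$X(t)=B(\langle\xi_1,t\rangle)+Z(\langle\xi_2,t\rangle),$$
where $h\in(1/2,1)$ and $\xi_1,\xi_2$ are neither parallel nor orthogonal. The smoothest direction is $\xi_1^\perp$ for $p<1/h$ and $\xi_2^\perp$ for $p>1/h$.

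The oblique basis $(\xi_1^\perp,\xi_2^\perp)$ gives $Q(y)=1/h+y$, so $\rho_2=2h/(2h+1)>1/2$. An orthogonal basis contains at most one of these two directions. Its sum in (7) is then $1/h+2y$, $2/h+y$ or $2/h+2y$, and its exponent is at most $1/2$.

**Example 2 (no basis suffices for a two-channel surface).** Let $k=d=2$. Take $a_1,\dots,a_4$ pairwise non-parallel and $\xi_1,\dots,\xi_4$ pairwise non-parallel. In (6), give the term $h$ to ridges 1 and 2, and the term $\gamma/p$ to ridges 3 and 4. For $\gamma=1$, this is the regularity of
$$\sum_{n=1,2}a_nB_n(\langle\xi_n,t\rangle)+\sum_{n=3,4}a_nZ_n(\langle\xi_n,t\rangle).$$

The pairs $(a_1^\perp,\xi_2^\perp)$ and $(a_2^\perp,\xi_1^\perp)$ have $\ell=y/\gamma$. The pairs $(a_3^\perp,\xi_4^\perp)$ and $(a_4^\perp,\xi_3^\perp)$ have $\ell=1/h$. All other pairs of nonzero vectors have $\ell=1/h+y/\gamma$.

A vector $a\neq0$ can be orthogonal to any one of the four special channels, but not to two. Hence $Q(y)=1/h+y/\gamma$. A single channel, on the other hand, has at most one special direction. Therefore
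$$\rho_q=\min\Big\{\gamma,\frac q{2+1/h}\Big\},\qquad
\rho_q^{\rm cb}=\max\Big[\min\Big\{\frac\gamma2,\frac q{2+1/h}\Big\},\ \min\Big\{\gamma,\frac q{2+2/h}\Big\}\Big].$$
These differ for every $q$ if $\gamma=q/(2+1/h)$. For $\gamma=1$, $q=2$ and $h\in(1/2,1)$, they equal $2h/(2h+1)$ and $1/2$.

**Example 3 (a gap that grows with the dimension).** Let $k=2$, $d\ge3$ and $X(t)=\sum_{n=1}^da_nB_n(t_n)$, with the $a_n$ pairwise non-parallel. The regularity is infinite at the pairs $(a_n^\perp,e_n)$ and equals $h$ at all other pairs of nonzero vectors.

Each $a\ne0$ leaves at least $d-1$ smooth pairs available, whereas each channel has at most one smooth direction. Hence
$$\rho_q=\frac{qh}{2h+1},\qquad\rho_q^{\rm cb}=\frac{qh}{2h+d-1}.$$
So every field with this regularity can be reconstructed at the rate of a curve. The best change of basis guarantees only the rate of dimension $d-1$.

## 5 Proofs

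### 5.1 Proof of Lemma 1

We may assume $w,u\ne0$. Call $I\subset\{1,\dots,n\}$ *spanning* if $u\in\operatorname{span}\{u_i:i\in I\}$. For every index set $J$,
$$J^c\text{ is spanning}\qquad\text{or}\qquad w\in\operatorname{span}\{w_i:i\in J\}.\tag{8}$$
Otherwise we could choose $\xi\perp\{u_i:i\notin J\}$ and $a\perp\{w_i:i\in J\}$ with $\langle a,w\rangle\langle\xi,u\rangle\ne0$, against the hypothesis. (Condition (8) resembles the complement property of Balan et al. (2006).) Taking $J=\emptyset$ shows that a spanning set exists.

For a spanning set $I$, write $u=\sum_{i\in I}s_iu_i$. By telescoping, $\nabla_{\delta u}$ is a sum of translates of the operators $\nabla_{\delta s_iu_i}$, $i\in I$. All these operators commute. By the pigeonhole principle, $\nabla_{\delta u}^{nr}$ is therefore a sum of terms, each divisible by $\nabla^r_{\delta s_iu_i}$ for some $i\in I$.

Multiply these expansions over all spanning sets. This writes a power $\nabla^R_{\delta u}$ as a sum of terms $\Pi$ with the following property. There is a set $J$, meeting every spanning set, such that $\Pi$ is divisible by an $r$th difference along $u_i$ for each $i\in J$.

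The set $J^c$ is not spanning, so (8) gives $w=\sum_{i\in J}c_iw_i$. Thus $\Pi\langle w,f\rangle=\sum_{i\in J}c_i\Pi\langle w_i,f\rangle$, which has the required form. ∎

### 5.2 A random series

A *pattern* $\pi$ consists of a unit vector $a\in\mathbb R^k$, a number $y\ge0$, linearly independent unit vectors $\xi_1,\dots,\xi_{d'}\in\mathbb R^d$, and numbers $\ell_1,\dots,\ell_{d'}\in[0,\infty)$. Put
$$H_\pi(p,w,u)=\min\{(1+y/p)/\ell_j:(w,u)\text{ sees }(a,\xi_j)\},\qquad Q_\pi=\sum_j\ell_j .$$

**Lemma 2.** *For any countable family of patterns, there is a continuous stationary field with $|X|\le1$ such that:*

*(a) $H_X\ge\inf_\pi H_\pi$;*

*(b) $H_X\le H_\pi$ for each pattern with $d'=1$;*

*(c) for each pattern with $d'=d$ and each $q$, there is $c>0$ such that every estimator has risk at least $cM^{-(q+y)/(2+Q_\pi)}$.*

*Proof.* If the family is empty, take $X=0$. Otherwise, assign a pattern to each integer $n\ge1$ so that each pattern occupies at least an infinite arithmetic progression. Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Using the pattern of $n$, set
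$$W_n(t)=2^{-n}a\sum_{\nu\in\mathbb Z^{d'}}\omega_{n,\nu}\prod_{j=1}^{d'}\psi\big(2^{n\ell_j}\langle\xi_j,t\rangle-\nu_j-U_{n,j}\big),\qquad X=\sum_{n\geq1}W_n .$$
The $U_{n,j}$ are uniform on $[0,1]$. Each $\omega_{n,\nu}$ equals $+1$ or $-1$ with probability $2^{-ny}/2$ each, and $0$ otherwise. All these variables are independent. The field is stationary, continuous and bounded by $1$.

(a) Let $0<\beta<\beta'<\inf_\pi H_\pi(p,w,u)$ and $r\ge\beta$. If $(w,u)$ sees no ridge of the pattern of $n$, then $\nabla^r_{\delta u}\langle w,W_n\rangle=0$. Otherwise, let $\ell$ be the largest $\ell_j$ among the ridges seen, so that $\ell\beta'\le1+y/p$. With $C$ independent of $n$,
$$|\nabla^r_{\delta u}\langle w,W_n\rangle(t)|\le C2^{-n}\min(1,|\delta|2^{n\ell})^r\le C2^{-n}(|\delta|2^{n\ell})^\beta .$$
This difference is nonzero with probability at most $(r+1)2^{-ny}$. Its $L^p$ quasi-norm is therefore at most $C|\delta|^\beta2^{-n(1-\beta/\beta')}$. Summing over $n$ gives $H_X\ge\beta$; for $p<1$, sum the $p$th powers instead.

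For (b) and (c), fix $t$ and let $\nu(t)$ index the cell of $W_n$ containing $t$. Let $E_n$ be the event that $\omega_{n,\nu(t)}\ne0$ and that its bump equals $1$ at $t$. Then $\mathbb P(E_n)\ge2^{-d}2^{-ny}$. On $E_n$, given all the other variables, the sign of $\omega_{n,\nu(t)}$ is uniform.

(b) We may assume that $\ell_1>0$ and that $(w,u)$ sees $(a,\xi_1)$. Take $n$ with pattern $\pi$ and $\delta=2^{-n\ell_1}/\langle\xi_1,u\rangle$. The step $\delta u$ moves by exactly one cell, so the sign enters $\nabla^r_{\delta u}\langle w,X\rangle(t)$ only through the value at $t$. Consequently, for every $r$,
$$\mathbb E|\nabla^r_{\delta u}\langle w,X\rangle(t)|^p\ge\tfrac12\mathbb P(E_n)|\langle a,w\rangle|^p2^{-np}\ge c|\delta|^{(p+y)/\ell_1}.$$
Let $n\to\infty$ along the progression of $\pi$.

(c) Take the least $n$ with pattern $\pi$ such that $2^{n(2+Q_\pi)}\ge M$. Then $2^n\le CM^{1/(2+Q_\pi)}$. Reveal to the statistician all the variables defining $X$ except the sign.

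On $E_n$, the two possible values of $X(t)$ are $2^{1-n}$ apart. The cell has volume $C2^{-nQ_\pi}$, so the two laws of the data have Kullback–Leibler divergence at most $CM2^{-n(2+Q_\pi)}\le C$. The two error probabilities of any test then sum to at least $e^{-C}/2$ (Tsybakov (2009), Section 2.4). Thus
$$\mathbb E|\widetilde X(t)-X(t)|^q\ge c\,2^{-n(q+y)},$$
uniformly in $t$. Integrate over $\mathcal K$. Independent replications carry no information on the sign, so they do not affect the argument. ∎

### 5.3 Proofs of Theorem 1 and Corollary 1

*Sufficiency.* We may assume that $a_n,\xi_n$ are unit vectors. We may also assume $\alpha_n>0$, since a term with $\alpha_n=0$ is the infimum of a sequence of terms with $\alpha>0$. Apply Lemma 2(a) and (b) to the patterns with $d'=1$, ridge $(a_n,\xi_n)$, $\ell_1=1/\alpha_n$ and $y=\gamma_n/\alpha_n$. Grouping the terms of the series by ridge gives the stated form.

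*Necessity.* For rationals $\alpha,\gamma>0$, let $\mathcal S_{\alpha,\gamma}$ be the set of pairs $(w,u)$ such that, for some $r$ and $b$ and every compact $S\subset\mathcal T$,
$$\mathbb E\big|\{t\in S:|\nabla^r_{\delta u}\langle w,X\rangle(t)|>b|\delta|^\alpha\}\big|=O(|\delta|^\gamma).\tag{9}$$
The order $r$ can be increased at the cost of increasing $b$. We claim that
$$H_X(p,w,u)=\inf\{\alpha+\gamma/p:(w,u)\notin\mathcal S_{\alpha,\gamma}\}.\tag{10}$$

If $\alpha+\gamma/p<H_X(p,w,u)$, Markov's inequality gives (9). This proves "$\le$".

Conversely, let $\beta>0$ be smaller than the right-hand side of (10), and fix $n\ge2$. Put $\alpha_j=j\beta/n$ and $\gamma_j=p(\beta-\alpha_j)$ for $1\le j\le n$. By passing to slightly larger rationals, we see that (9) holds for all $(\alpha_j,\gamma_j)$, with common $r$ and $b$.

Write $V=|\nabla^r_{\delta u}\langle w,X\rangle|$ and $\mu=\mathbb P\otimes\mathrm{Leb}|_S$. For small $\delta$,
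$$\int V^p\,d\mu\le b^p|\delta|^{p\beta}+\sum_{j=2}^nb^p|\delta|^{p\alpha_{j-1}}\mu(V>b|\delta|^{\alpha_j})+\int_{\{V>b|\delta|^{\alpha_1}\}}V^p\,d\mu .$$
The sum is $O(|\delta|^{p\beta(1-1/n)})$. By (2), every moment of $V$ is bounded uniformly in $\delta$. Hölder's inequality therefore bounds the last term by $O(|\delta|^{p\beta(1-1/n)^2})$. Letting $n\to\infty$ proves (10).

Now fix $(\alpha,\gamma)$, and let $F$ be the span of the tensors $w\otimes u$ with $(w,u)\in\mathcal S_{\alpha,\gamma}$. Choose finitely many pairs $(w_i,u_i)\in\mathcal S_{\alpha,\gamma}$ whose tensors span $F$. Let $\mathcal N$ be the set of ridges with $a\otimes\xi\perp F$.

No pair in $\mathcal S_{\alpha,\gamma}$ sees a ridge of $\mathcal N$. Conversely, suppose that $(w,u)$ sees no ridge of $\mathcal N$. Then every ridge it sees is seen by some $(w_i,u_i)$. Lemma 1 and a union bound give $(w,u)\in\mathcal S_{\alpha,\gamma}$.

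Thus $(w,u)\notin\mathcal S_{\alpha,\gamma}$ exactly when it sees a ridge of $\mathcal N$. This remains true if $\mathcal N$ is replaced by a finite subset whose tensors have the same span. Collecting these subsets over all $(\alpha,\gamma)$ turns (10) into (6). ∎

*Proof of Corollary 1.* For $h\ge0$, set
$$E_h=\bigcap_{h'>h}\operatorname{span}\{a_n\otimes\xi_n:\alpha_n+\gamma_n/p<h'\}.$$
In finite dimension the intersection equals one of its terms. Hence $(E_h)$ is an increasing, right-continuous chain of subspaces spanned by rank-one tensors. Moreover, $H_X(p,w,u)\le h$ if and only if $w\otimes u\not\perp E_h$. Choose a basis of rank-one tensors adapted to this chain, and label each tensor with the first $h$ at which it belongs to $E_h$. There are at most $kd$ of them. ∎

### 5.4 Proof of Theorem 2(ii)

Fix a unit vector $a$ and $y\ge0$. Put
$$\ell_a(u)=\inf\{\ell(y;w,u):\langle a,w\rangle\ne0\},\qquad V_s=\operatorname{span}\{u:\ell_a(u)<s\}.$$
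Choose an orthonormal basis $\xi_1,\dots,\xi_d$ such that each $V_s$ is spanned by an initial segment of it. Let $\ell_j=\sup\{s\ge0:\xi_j\notin V_s\}$.

If $s<\ell_j$, then $\xi_j\perp V_s$. So $\langle\xi_j,u\rangle\ne0$ implies $\ell_a(u)\ge\ell_j$. Hence the pattern $\pi=(a,y,(\xi_j),(\ell_j))$ satisfies $H_\pi\ge H$. Here any infinite $\ell_j$ is replaced by an arbitrarily large number.

If all the $\ell_j$ are finite, then $\dim V_{\ell_j+\epsilon}\ge j$ for every $\epsilon>0$. We can therefore choose successively independent vectors $u_j$ with $\ell_a(u_j)<\ell_j+\epsilon$. It follows that $Q_\pi\ge\inf_{(u_j)}\sum_j\ell_a(u_j)$, the infimum being over bases.

Consequently, for every $y$ and every $Q'<Q(y)$, there is a pattern with $d'=d$, $H_\pi\ge H$ and $Q_\pi\ge Q'$. Take one such pattern for each rational pair $(y,Q')$, and add the patterns from the sufficiency proof above. Lemma 2(a) and (b) give a field with $H_X=H$.

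Since $Q$ is nondecreasing, rational $y$ suffice in (3). Lemma 2(c) then gives the lower bound. ∎

**Remark 1.** Fix bases $(w_i)$ and $(u_{ij})$. Consider the fields whose regularity is at least $H$ at all triples $(p,w_i,u_{ij})$. Theorem 2(i) guarantees for them the exponent under the supremum in (7).

No larger exponent is guaranteed. To see this, fix $i$ and $y$, and apply Lemma 2(a) and (c) to the following pattern. Take $a$ along the vector dual to $w_i$, take $(\xi_j)$ along the basis dual to $(u_{ij})_j$, and take any finite $\ell_j\le\ell(y;w_i,u_{ij})$.

### 5.5 Proof of Proposition 1

Let $\phi=f-g$ and $\Lambda=2^{dL^2}$. By (5) and continuity in $P$, every parallelepiped $P\subset\mathcal K'$ with $|P|\ge A^{2j}/M$, $j\ge1$, satisfies
$$\frac1{|P|}\Big|\int_P\phi\Big|\le2A^{2-j}.\tag{11}$$

We have $\mathrm{Id}-\nabla_h^r=\sum_{n=1}^r(-1)^{n+1}\binom rnT_{nh}$. So a filter of level $j$ is the identity plus terms $\pm T_V$, with at most $\Lambda$ terms in total, counted with multiplicity. Each $V$ has length at most $d/L^2$. It is a sum of independent vectors, one of which is uniform on a parallelepiped of volume at least $A^{2j}/M$.

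Let $J$ be the smaller of the two indices attaining $\mathcal C(f)$ and $\mathcal C(g)$. Put $\Gamma=\{\mathcal C(f)+\mathcal C(g)\}^{1/q}$. Then
$$A^{-J}\le\Gamma,\qquad A^{-j}\{\mu_j(f)+\mu_j(g)\}^{1/q}\le\Gamma\quad(1\le j\le J).\tag{12}$$
Let $\mathcal K_j$ be the closed $2d(L-j)/L^2$-neighbourhood of $\mathcal K$. For large $M$, all points used below lie in $\mathcal K'$. Define
$$\phi_j=(|\phi|-A^{3-j})_+,\qquad e_j=\|\phi_j\|_{L^q(\mathcal K_j)}.$$
Since $|\phi|\le2A$, we have $e_0=0$.

Fix $1\le j\le J$, and take independent filters $D,D'$ of level $j$. Put $F=DD'$ and
$$\mathcal B=\{t\in\mathcal K_j:|F\phi(t)|>2\Lambda A^{-j}\}.$$
Since $F\phi=D'(Df)-D(D'g)$, we have
$$|\mathcal B|\le\Lambda\big|\mathcal K'\cap\{|Df|>A^{-j}\}\big|+\Lambda\big|\mathcal K'\cap\{|D'g|>A^{-j}\}\big|.\tag{13}$$

Write $\phi=\mathbb E(\mathrm{Id}-F)\phi+\mathbb EF\phi$, with expectations taken over the filters. By (11), the first term has norm at most $2\Lambda^2A^{2-j}$ on $\mathcal K_j$. For the second, use $|\phi|\le A^{4-j}+\phi_{j-1}$ to obtain
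$$|F\phi(t)|\le2\Lambda A^{-j}+\Lambda^2A^{4-j}\mathbf 1_{\mathcal B}(t)+\sum_V\phi_{j-1}(t+V).$$
The sum runs over the at most $\Lambda^2$ translations in $F$, including $V=0$. Each of them maps $\mathcal K_j$ into $\mathcal K_{j-1}$.

For large $M$, we have $2\Lambda^2A^2+2\Lambda\le A^3$. Minkowski's and Jensen's inequalities then give
$$e_j\le\Lambda^2A^{4-j}(\mathbb E|\mathcal B|)^{1/q}+\Lambda^2e_{j-1}.$$
Take the infimum over $D,D'$ and use (12) and (13). This yields $e_j\le\Lambda^3A^4\Gamma+\Lambda^2e_{j-1}$, and hence $e_J\le L\Lambda^{2L+1}A^4\Gamma$. For large $M$, we conclude that
$$\|\phi\|_{L^q(\mathcal K)}\le A^{3-J}+e_J\le A^5\Gamma .\qquad∎$$

### 5.6 Proof of Theorem 2(i)

Since $|\widehat X|\le A$, the claim is trivial when the exponent is zero. Fix $H=H_X$ and $0<\rho<\rho_q(H)$, and note that $\rho<q/2$.

A *constraint* is a quadruple $(p_i,w_i,u_i,\beta_i)$ with $0<\beta_i<H(p_i,w_i,u_i)$. We attach to it the positive affine function
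$$\lambda_i(x)=\frac{x+(\rho-qx)/p_i}{\beta_i},\qquad 0\le x\le\rho/q .\tag{14}$$

**Lemma 3.** *There are $\theta<1$ and finitely many constraints with the following property. For every $x\in[0,\rho/q]$ and every $a\ne0$, there is an index set $I$ such that $(u_i)_{i\in I}$ is a basis, $\langle a,w_i\rangle\ne0$ for all $i\in I$, and*
$$2x+\sum_{i\in I}\lambda_i(x)<\theta.\tag{15}$$

*Proof.* Choose $\rho/\rho_q<\theta_0<\theta<1$. For $x>0$, put $y=\rho/x-q$. By (3), $2x+xQ(y)\le\rho/\rho_q$. Also $\lambda_i(x)=x(1+y/p_i)/\beta_i$. So the definition of $Q(y)$ supplies $d$ constraints that work at $(x,a)$, even with $\theta_0$ in place of $\theta$.

Since $\lambda_i(0)\le\lambda_i(x)\rho/(\rho-qx)$, the constraints found for a small enough $x$ work at $(0,a)$. The requirements are open in $(x,a)$, and we conclude by compactness of $[0,\rho/q]\times\mathbb S^{k-1}$. ∎

Put $\bar X=X\mathbf 1\{|X|\le A\}$. Call a quantity *negligible* if it is $O(M^{-n})$ for every $n$. By (2), both $\mathbb E|\{X\ne\bar X\}|$ and $\mathbb E\int|X-\bar X|^q$ are negligible.

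*Step 1: the complexity of $\bar X$.* Let $J=\lfloor L\rho/q\rfloor$, let $1\le j\le J$, and put $x=j/L$. Let $\mathcal I$ be the family of index sets that give a basis and satisfy (15).

Choose an order $r$ that is valid for all the constraints. Let $D$ be the product, over $I\in\mathcal I$, of independent operators (4) with vectors
$$b_i=M^{-\lambda_i(x)}u_i,\qquad i\in I.$$
The determinants are at least $cM^{2x-\theta}$, and the $\lambda_i$ are bounded away from zero. Hence $D$ is a filter of level $j$ for large $M$, uniformly in $j$.

By telescoping, the factor indexed by $I$ is a sum of terms, each divisible by some $\nabla^r_{sb_i}$ with $i\in I$ and $s\in[0,1]$. So $D$ is a sum of terms $\Pi$, each divisible by one such difference from every $I\in\mathcal I$.

For a given $\Pi$, the channels $w_i$ selected in this way span $\mathbb R^k$. Indeed, a vector $a\neq0$ orthogonal to all of them would contradict Lemma 3. Thus $X=\sum_i\langle w_i,X\rangle w_i^*$, with vectors $w_i^*$ taken from a fixed finite list.

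It follows that $DX$ is a combination of a bounded number of translates of the differences $\nabla^r_{sb_i}\langle w_i,X\rangle$, with bounded vector coefficients. Markov's inequality, applied to each difference with its own exponent $p_i$, gives
$$\mathbb E\big|\mathcal K'\cap\{|DX|>M^{-x}\}\big|\le C\sum_iM^{p_ix-p_i\beta_i\lambda_i(x)}\le C'M^{qx-\rho}.\tag{16}$$
Replacing $X$ by $\bar X$ adds a negligible term. Moreover, $A^{-j}=M^{-x}$ and $A^{-Jq}\le A^qM^{-\rho}$. Hence $\mathcal C(\bar X)$ is bounded by a random variable of mean at most $(A^q+CL)M^{-\rho}$.

If $X=\sum_lX_l$ and $\rho<\min_l\rho_q(H_{X_l})$, use the product of the filters built for the $X_l$. Then (16) holds by the same argument.

*Step 2: admissibility.* We show that, outside an event of negligible probability, $\bar X$ satisfies (5) with $A^2/2$ in place of $A^2$.

Outside such an event, every $Y_m$ equals $\bar Y_m=\bar X(t_m)+\sigma\varepsilon_m\mathbf 1\{\sigma|\varepsilon_m|\le A\}$. Given $X$, the variables $\bar Y_m\mathbf 1_S(t_m)$ are independent, bounded by $2A$, and have mean $\int_S\bar X$.

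Round the vertices of $P$ to the grid $M^{-1}\mathbb Z^d$, and let $P'$ be their convex hull. Only polynomially many $P'$ arise. By convexity, $P\triangle P'$ lies in the $\sqrt d/M$-neighbourhood of $\partial P'$, which has volume at most $C/M$.

Apply Bernstein's inequality and a union bound. Outside an event of negligible probability, each of these neighbourhoods contains at most $C\log^2M$ design points, and each $P'$ satisfies
$$\Big|\frac1M\sum_m\bar Y_m\mathbf 1_{P'}(t_m)-\int_{P'}\bar X\Big|\le CA\log^2M\Big(\sqrt{|P'|/M}+\frac1M\Big).$$
For $|P|\ge1/M$, the left side of (5) is then at most $CA\log^2M\sqrt{|P|/M}$. This proves the claim.

*Step 3: conclusion.* By density, some $g_n$ satisfies $\|g_n-\bar X\|_q\le1/M$ and $\mathcal C(g_n)\le2\mathcal C(\bar X)$. On the event of Step 2, this $g_n$ is admissible, so $\mathcal C(\widehat X)\le4\mathcal C(\bar X)$. Proposition 1 gives
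$$\int_{\mathcal K}|\widehat X-\bar X|^q\le5A^{5q}\mathcal C(\bar X).$$
Off that event, we use $|\widehat X-\bar X|\le2A$. By Step 1, the risk is at most $CA^{6q}M^{-\rho}$. Finally, let $\rho$ increase to the claimed exponent. ∎

### 5.7 Proof of Theorem 3

*Necessity.* Examples 2 and 3, together with Theorem 1, settle the case $k=2$. For $k>2$, add channels that are identically zero.

This leaves $Q$ unchanged, because any $a\notin\mathbb R^2\times\{0\}$ is non-orthogonal to a channel of infinite regularity. It leaves (7) unchanged, because the projection of any basis of channels onto $\mathbb R^2$ contains a basis.

*A gluing principle.* For sufficiency in (i), we may assume $\rho_q(H)>0$. Fix $0<\rho<\rho_q(H)$ and the constraints of Lemma 3. Let $\lambda$ be a function of the form (14), with parameters $p,\beta\in(0,\infty)$. We claim:

(G) *If $w\otimes u\in\operatorname{span}\{w_i\otimes u_i:\lambda_i(x)\le\lambda(x)\}$ for every $x\in[0,\rho/q]$, then $H(p,w,u)\ge\beta$.*

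To prove this, use (6) with all $\alpha_n>0$. Consider a term $\alpha+\gamma/p$ whose ridge is seen by $(w,u)$. Put $s=\rho/(q\alpha+\gamma)$ and $x=s\alpha$, so that $\rho-qx=s\gamma$.

By assumption, some pair $(w_i,u_i)$ with $\lambda_i(x)\le\lambda(x)$ also sees this ridge. Then $\beta_i\le\alpha+\gamma/p_i$, which means $\lambda_i(x)\ge s$. Hence $\lambda(x)\ge s$, which means $\alpha+\gamma/p\ge\beta$. This proves (G).

We shall also use the following observation. Suppose that a channel $w$ and a basis $(u_j)$ satisfy $H(p_j,w,u_j)\ge\beta_j$, and that the associated functions obey
$$2x+\sum_j\lambda_j(x)\le1\quad\text{on all of }[0,\rho/q].\tag{17}$$
Substituting $x=\rho/(q+y)$ shows that the infimum in (7) for this channel is at least $\rho$.

*The case $d=1$.* Since $\rho<q/2$, the function $\lambda(x)=1-2x$ has the form (14). By Lemma 3, for each $x$ the channels with $\lambda_i(x)\le\lambda(x)$ span $\mathbb R^k$. So (G) gives (17) for every channel.

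*The case $k=1$.* For an index set $I$ that gives a basis, put $G_I(x)=2x+\sum_{i\in I}\lambda_i(x)$. By Lemma 3, $G=\min_IG_I<1$. Let $x^*$ maximise $G$, and call $I$ *active* if $G_I(x^*)=G(x^*)$.

If some active $G_I$ attains its maximum at $x^*$, then (17) holds. Otherwise $x^*$ is an interior point, no active $G_I$ is constant, and active slopes of both signs occur.

The active sets are the bases of minimal total weight for the weights $\lambda_i(x^*)$. We use the symmetric exchange property (Brualdi (1969)): for bases $I,I'$ and $i\in I\setminus I'$, there is $i'\in I'\setminus I$ such that swapping $i$ and $i'$ leaves both sets bases. If $I$ and $I'$ are active, so are the two new bases, because the sum of the two weights is unchanged.

Any two active sets are therefore joined by single exchanges through active sets. In particular, there are active sets $I_0\cup\{i\}$ and $I_0\cup\{i'\}$ with positive and negative slope respectively.

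Let $\lambda$ be the convex combination of $\lambda_i$ and $\lambda_{i'}$ for which $2x+\sum_{j\in I_0}\lambda_j(x)+\lambda(x)$ is constant. This constant is $G(x^*)<1$, and $\lambda$ has the form (14) for some $p,\beta$. Moreover, $\lambda_i\le\lambda$ to the left of $x^*$, and $\lambda_{i'}\le\lambda$ to the right.

After rescaling $u_i$, write $u_{i'}=u_i+\sum_{j\in I_0}c_ju_j$. If $c_j\ne0$, then $(I_0\setminus\{j\})\cup\{i,i'\}$ gives a basis, so minimality forces $\lambda_j(x^*)\le\lambda(x^*)$. Both functions are affine, hence $\lambda_j\le\lambda$ on at least one side of $x^*$.

Split the indices with $c_j\neq0$ accordingly into $I_-$ (left) and $I_+$ (right), and define
$$u=u_i+\sum_{j\in I_-}c_ju_j=u_{i'}-\sum_{j\in I_+}c_ju_j .$$
The first expression verifies the hypothesis of (G) for $x\le x^*$, and the second verifies it for $x\ge x^*$. Thus $H(p,1,u)\ge\beta$. The vectors $u$ and $(u_j)_{j\in I_0}$ form a basis satisfying (17). Letting $\rho\uparrow\rho_q$ completes the proof of (i).

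*The case $d=2$, with $H$ independent of $p$.* Now $\ell=1/H$ and $\rho_q=q/(2+Q)$. By Corollary 1, $H$ takes finitely many values $h^1<\dots<h^n\le\infty$ on pairs of nonzero vectors. Define the subspaces
$$W_j(u)=\{w:H(w,u)\ge h^j\},\qquad W_j=\bigcap_{u\ne0}W_j(u),\qquad W_{n+1}=\{0\}.$$

For fixed $j$, the spaces $W_j(u)$, taken over distinct lines $\mathbb Ru$, are linearly independent modulo $W_j$. To see this, suppose that $\sum_lw_l\in W_j$, where $w_l\in W_j(u_l)$ and the $u_l$ are pairwise non-parallel. Let $(a,\xi)$ be a ridge of Corollary 1 with label below $h^j$. Then $a\perp W_j$.

Since $d=2$, the vector $\xi$ is orthogonal to at most one $u_l$. So $a$ is orthogonal to all the $w_l$ but at most one, and hence to all of them. As this holds for every such ridge, each $w_l$ lies in $W_j$.

Now fix $i<n$. In the quotient $W_i/W_{i+1}$, the images of the spaces $W_i\cap W_{i+1}(u)$ are independent. In each image, choose a basis adapted to the chain of images of $W_i\cap W_j(u)$, $j>i$. Lift each basis vector to the smallest of these spaces whose image contains it. Complete the collection to a basis of the quotient, with lifts in $W_i$.

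Do this for every $i<n$, and add a basis of $W_n$. We obtain a basis $w_1,\dots,w_k$ of $\mathbb R^k$. By descending induction on $i$, each space $W_i\cap W_j(u)$ is spanned by the basis vectors it contains. Taking $i=1$ shows that the same is true of $W_j(u)$.

Let $(a_i)$ be the dual basis. By the last property, $\langle a_i,w\rangle\ne0$ implies $H(w,u)\le H(w_i,u)$ for every $u$. Taking $a=a_i$ in Definition 2 therefore gives
$$Q\ge\max_i\ \inf_{(u_1,u_2)}\Big\{\frac1{H(w_i,u_1)}+\frac1{H(w_i,u_2)}\Big\},$$
where the infimum is over bases of $\mathbb R^2$. Hence $\rho_q\le\rho_q^{\rm cb}$, which proves (ii). ∎

## References

Aubry, J.-M. and Jaffard, S. (2002). Random wavelet series. *Comm. Math. Phys.*, 227:483–514.

Balan, R., Casazza, P., and Edidin, D. (2006). On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.*, 20:345–356.

Ben Slimane, M., Ben Abid, M., Ben Omrane, I., and Halouani, B. (2019). Directional thermodynamic formalism. *Symmetry*, 11:825.

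Brualdi, R. A. (1969). Comments on bases in dependence structures. *Bull. Austral. Math. Soc.*, 1:161–167.

Davies, S. and Hall, P. (1999). Fractal analysis of surface roughness by using spatial data. *J. R. Stat. Soc. B*, 61:3–37.

de Figueiredo, D. G. (1963). The coerciveness problem for forms over vector valued functions. *Comm. Pure Appl. Math.*, 16:63–94.

Frisch, U. and Parisi, G. (1985). On the singularity structure of fully developed turbulence. In *Turbulence and Predictability in Geophysical Fluid Dynamics and Climate Dynamics*. North-Holland.

Goldenshluger, A. and Lepski, O. (2009). Structural adaptation via $L_p$-norm oracle inequalities. *Probab. Theory Related Fields*, 143:41–71.

Gordon, W. J. (1969). Distributive lattices and the approximation of multivariate functions. In *Approximations with Special Emphasis on Spline Functions*. Academic Press.

Grasmair, M., Li, H., and Munk, A. (2018). Variational multiscale nonparametric regression: smooth functions. *Ann. Inst. Henri Poincaré Probab. Stat.*, 54:1058–1097.

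Kassi, O. and Wang, S. (2024). Directional regularity: Achieving faster rates of convergence in multivariate functional data. Manuscript dated February 12, 2024.

Kerkyacharian, G., Lepski, O., and Picard, D. (2001). Nonlinear estimation in anisotropic multi-index denoising. *Probab. Theory Related Fields*, 121:137–170.

Kolomoitsev, Y. (2026). Sampling recovery for intersections of Lipschitz classes in the low-smoothness regime. arXiv:2611.17531.

Lepski, O. (2015). Adaptive estimation over anisotropic functional classes via oracle approach. *Ann. Statist.*, 43:1178–1242.

Lepski, O. and Rebelles, G. (2020). Structural adaptation in the density model. *Math. Stat. Learn.*, 3:345–386.

Nemirovski, A. (1985). Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.*, 23(6):1–11.

Serdyukova, N. (2026). Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.

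Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Van Schaftingen, J. (2013). Limiting Sobolev inequalities for vector fields and canceling linear differential operators. *J. Eur. Math. Soc.*, 15:877–921.

Vasil'eva, A. A. (2026). Kolmogorov widths of an intersection of Besov classes with dominating mixed smoothness in a Besov space. arXiv:2606.11436.
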